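\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\VT}{\mathcal{V}_T}
\newcommand{\VO}{\mathcal{V}_O}
\newcommand{\VG}{\mathcal{V}_G}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}

\title{\LARGE \bf A Short Proof of Resilient Dynamic Average Consensus\\ with a Connected Dominating Set of Trusted Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya and Kalaimani gave a bound on the asymptotic error with which their ResDAC algorithm tracks the average reference signal of the trusted agents in a network containing Byzantine agents. Their theorem assumes that the trusted agents form a connected dominating set of a fixed undirected graph, and that the increments of the reference signals differ by a bounded amount. We give a short, self-contained proof under the same assumptions and with no loss in the constant. We measure all states from the current trusted average, so that some trusted agent is always at or below zero. One scalar inequality, applied along a path from that agent, then gives the bound. As a separate result, under the same assumptions, we obtain an error bound that is cubic in the number of trusted agents and linear in the degree. An example attains half of this bound.
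\end{abstract}

\section{INTRODUCTION}

In \emph{dynamic average consensus} (DAC), each agent of a network observes its own time-varying signal and tries to follow the average of the signals by communicating with its neighbours. The problem goes back to \cite{Spanos} and is surveyed in \cite{Kia}. Zhu and Mart\'inez \cite{Zhu} analysed a discrete-time algorithm for signals whose increments stay close to one another.

A Byzantine agent can disrupt such an algorithm by sending arbitrary values. For static consensus, one defence is to discard extreme values \cite{LeBlanc,Vaidya}. Another is to protect a set of \emph{trusted} agents \cite{Abbas}, an approach also used in distributed optimization \cite{Zhao}. For DAC, bounded false-data injection is treated in \cite{Iqbal}. Byzantine agents are treated by Bhattacharyya and Kalaimani \cite{BK}, whose Theorem~1 bounds the tracking error of their ResDAC algorithm.

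The only earlier proof of that theorem known to us is the one in \cite{BK}. It first converts the algorithm into a time-varying linear system, by rewriting the accepted adversarial values as combinations of good states. It then divides the agents into layers and uses upper and lower estimates for each layer, modelled on \cite[Lemma~3.1]{Zhu}. (The proof of these estimates is not written out in the March 2023 version.) Next it sums the inputs over complete and incomplete blocks of time to bound the spread of the states. Conservation of the trusted average enters last. Our contributions are as follows.

\begin{itemize}
\item We prove the theorem of \cite{BK} under its original assumptions (Theorem~\ref{thm:main}). The proof uses conservation \emph{first}. This supplies a trusted agent at or below the target level, so the largest deviation can be bounded on its own, without following the smallest one. We need no transition matrices, layers or accumulated input sums.

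\item Under the same assumptions, we replace the exponential constant by a polynomial one that cannot be lowered by more than a factor of two in general (Theorem~\ref{thm:poly}). This addition is not used in proving Theorem~\ref{thm:main}.
\end{itemize}

Two ingredients of the short proof are standard. Inequality \eqref{eq:key} is a version with inputs of \cite[Lemma~4]{Vaidya}, and passing such an inequality from neighbour to neighbour is common to \cite{Zhu,LeBlanc,Vaidya}. The simplification comes from applying them to deviations from the conserved average. The proof of Theorem~\ref{thm:poly} adapts the subset-sum method of Lov\'asz and Simonovits \cite{LS}. Its level sets are the evolving sets of Morris and Peres \cite{MP}, weighted by a concave function of their size as in Montenegro \cite{Mont}. No result of these papers is assumed.

\textit{Notations}. $|S|$ is the size of a set $S$. For a sequence $f$, we write $\Delta f(t)=f(t)-f(t-1)$. A bar denotes an average over the trusted agents.

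\section{Problem Formulation}

\subsection{System Model}

The agents are the vertices of a fixed finite undirected graph $\Gamma$. Each is trusted, ordinary or adversarial. The trusted agents form a set $\VT$ of size $m\ge1$, and the ordinary agents form a set $\VO$. The agents in $\VG=\VT\cup\VO$ are called \emph{good}, and $N=|\VG|$. Agent $i$ has neighbour set $\Nb_i$, which excludes $i$, and trusted neighbours $\T_i=\Nb_i\cap\VT$. The maximum degree of $\Gamma$ is $d_{\max}$.

\begin{assumption}\label{as:cds}
$\VT$ is a connected dominating set: it induces a connected subgraph, and every other agent has a neighbour in it.
\end{assumption}

\subsection{Resilient Dynamic Average Consensus}

A good agent $i$ has a real reference signal $r_i(t)$, $t\ge0$, and a real state $x_i(t)$, $t\ge1$, with $x_i(1)$ arbitrary. Put
\[
\bar x(t)=\frac1m\sum_{j\in\VT}x_j(t),\qquad
\bar r(t)=\frac1m\sum_{j\in\VT}r_j(t).
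\]
At time $t$, agent $i$ receives a value $x_{j\to i}(t)$ from each neighbour $j$, and we set $x_{i\to i}(t)=x_i(t)$. A good agent sends its state. The adversarial agents are Byzantine: they may send any real values, and different values to different neighbours. Their number is unrestricted.

\begin{definition}
The good agents achieve \emph{resilient DAC with tolerance $\epsilon$} if, for every $i\in\VG$,
\[
E_i:=\limsup_{t\to\infty}|x_i(t)-\bar r(t-1)|\le\epsilon .
\]
\end{definition}

\section{Results}

\subsection{Algorithm}

We recall ResDAC from \cite{BK}. A trusted agent $i$ computes
\begin{equation}\label{eq:trusted}
x_i(t+1)=\sum_{j\in\VT}v_{ij}x_j(t)+\Delta r_i(t),
\end{equation}
where $v_{ij}=1/m$ for $j\in\T_i$, $v_{ii}=1-|\T_i|/m\ge 1/m$, and $v_{ij}=0$ otherwise. These weights are symmetric, so they sum to one over either index.

An ordinary agent $i$ forms the smallest closed interval containing the states $x_j(t)$, $j\in\T_i\cup\{i\}$. It accepts the set $\U_i(t)$ of those $j\in\Nb_i\cup\{i\}$ whose value $x_{j\to i}(t)$ lies in this interval, and computes
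\begin{equation}\label{eq:ordinary}
x_i(t+1)=\frac1{|\U_i(t)|}\sum_{j\in\U_i(t)}x_{j\to i}(t)+\Delta r_i(t).
\end{equation}
Note that $\T_i\cup\{i\}\subseteq\U_i(t)$ and $|\U_i(t)|\le1+d_{\max}$.

\subsection{Results}

\begin{assumption}\label{as:inc}
There is $\theta>0$ such that $|\Delta r_i(t)-\Delta r_j(t)|\le\theta$ for all $i,j\in\VG$ and $t\ge1$.
\end{assumption}

Define the constants
\[
\alpha=\frac1{1+d_{\max}},\quad
\beta=\min\Big\{\alpha,\frac1m\Big\},\quad
e=\bar x(1)-\bar r(0),
\]
and the deviations from the trusted average
\[
z_i(t)=x_i(t)-\bar x(t),\qquad Z(t)=\max_{i\in\VG}z_i(t).
\]

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:inc}, for every $t\ge1$,
\begin{equation}\label{eq:cons}
\bar x(t)-\bar r(t-1)=e .
\end{equation}
Moreover, if $c\ge Z(t)$, $i\in\VG$ and $j\in\T_i\cup\{i\}$, then
\begin{equation}\label{eq:key}
c+\theta-z_i(t+1)\ \ge\ \beta\,\big(c-z_j(t)\big)\ \ge\ 0 .
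\end{equation}
\end{lemma}

\begin{proof}
Averaging \eqref{eq:trusted} over $\VT$ gives $\bar x(t+1)=\bar x(t)+\Delta\bar r(t)$. This proves \eqref{eq:cons}. It also gives
\begin{equation}\label{eq:centred}
z_i(t+1)=\big[x_i(t+1)-\Delta r_i(t)-\bar x(t)\big]+u_i(t),
\end{equation}
where $u_i=\Delta r_i-\Delta\bar r$ satisfies $|u_i(t)|\le\theta$. No value averaged in \eqref{eq:trusted} or \eqref{eq:ordinary} exceeds the largest good state. So the bracket is a weighted average of numbers that are at most $c$, among which $z_j(t)$ has weight at least $\beta$. The bracket is therefore at most $c-\beta(c-z_j(t))$, which proves \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cds} and~\ref{as:inc}, for any behaviour of the Byzantine agents, ResDAC satisfies
\begin{equation}\label{eq:main}
E_i\le\theta(N-1)\beta^{-(N-1)}+|e|\qquad(i\in\VG).
\end{equation}
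In particular, it achieves resilient DAC with the tolerance of \cite[Theorem~1]{BK},
\begin{equation}\label{eq:eps}
\epsilon=\theta(N-1)\big(1+\alpha^{-\frac12N(N+1)+1}\big)+|e| .
\end{equation}
\end{theorem}

\begin{remark}
The statement in \cite{BK} is written with $\lim$. It has to be read as $\limsup$, since the limit need not exist. The degree in $\alpha$ is called $d^{\mathrm{in}}_{\max}$ there, and it has to count adversarial neighbours, as our $d_{\max}$ does. Section~\ref{sec:ex} justifies both readings.
\end{remark}

\begin{remark}
In \cite[Lemma~1]{BK}, all nonzero weights are said to be at least $\alpha$. If $\Gamma$ is a path of four trusted agents, however, the edge weights are $1/4$ while $\alpha=1/3$. This is why we use $\beta$. The tolerance \eqref{eq:eps} is unaffected.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:cons}, the tracking error of agent $i$ is $z_i(t)+e$. If $N=1$, then $z_i=0$ and we are done. So let $n=N-1\ge1$.

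Fix $t\ge1$ and $i\in\VG$. The trusted deviations sum to zero, so $z_k(t)\le0$ for some $k\in\VT$. By Assumption~\ref{as:cds}, there is a path from $k$ to $i$ whose vertices, except possibly $i$, are trusted. It has at most $n$ edges. Repeating $i$ at the end if necessary, write it as $k=i_0,i_1,\dots,i_n=i$.

By \eqref{eq:key}, $Z$ grows by at most $\theta$ per step. Hence, for $p=0,\dots,n-1$, we may apply \eqref{eq:key} at time $t+p$ to the pair $(i_{p+1},i_p)$ with $c=Z(t)+p\theta$. These inequalities chain to give
\[
Z(t)+n\theta-z_i(t+n)\ge\beta^n\big(Z(t)-z_k(t)\big)\ge\beta^nZ(t).
\]
Since $i$ and $t$ were arbitrary,
\[
Z(t+n)\le(1-\beta^n)Z(t)+n\theta\qquad(t\ge1),
\]
and so $\limsup_t Z(t)\le n\theta\beta^{-n}$. Negating all states, messages and signals gives another run of the algorithm, so the same bound holds for each $-z_i$. This proves \eqref{eq:main}.

Finally, $\Gamma$ has an edge, so $\alpha\le1/2$ and $m\le N\le2\cdot2^{N/2}\le\alpha^{-(N+2)/2}$. Thus $\beta\ge\alpha^{(N+2)/2}$, and
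\[
\beta^{-n}\le\alpha^{-(N-1)(N+2)/2}=\alpha^{-\frac12N(N+1)+1}.
\]
Hence $E_i\le\epsilon$.
\end{proof}

This completes the proof of the theorem of \cite{BK}. The next result, proved in the Appendix, shows that the error is in fact only polynomially large.

\begin{theorem}\label{thm:poly}
Under Assumptions~\ref{as:cds} and~\ref{as:inc}, for any behaviour of the Byzantine agents, ResDAC satisfies
\[
E_i\le|e|+
\begin{cases}
\theta m^3/8, & i\in\VT,\\[2pt]
\theta\big(m^3/8+1+|\Nb_i|\big), & i\in\VO.
\end{cases}
\]
\end{theorem}

\section{Numerical Examples}\label{sec:ex}

\emph{Size of the bounds.} The first network simulated in \cite{BK} has nine agents, with $m=3$ and $N=7$. For $e=0$, the tolerance \eqref{eq:eps} exceeds $6\cdot2^{27}\theta$, whereas Theorem~\ref{thm:poly} gives $E_i<13\theta$.

\emph{A run attaining half of Theorem~\ref{thm:poly}.} Let $m$ be even and $d\ge1$, and let the trusted agents form the path $1,\dots,m$. Join one ordinary agent $o$ to agent $1$ and to $d-1$ adversaries, each of which is also joined to agent $m$. Take $r_i(t)=\theta t/2$ for $i\le m/2$ and for $i=o$, and $r_i(t)=-\theta t/2$ for the remaining trusted agents. Then $\bar r=0$. Choose trusted initial states with mean zero and gaps
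\[
x_k-x_{k+1}=\delta_k:=\tfrac12m\theta\min\{k,m-k\}.
\]
With $\delta_0=\delta_m=0$, the update changes $x_k$ by $(\delta_{k-1}-\delta_k)/m+\Delta r_k=0$. The gaps are symmetric and sum to $\theta m^3/8$, so $x_1=\theta m^3/16$ at all times.

Start $o$ at $x_o=x_1+(d+1)\theta/2$, and let the adversaries always send this number. Agent $o$ accepts it and moves to $(x_1+dx_o)/(d+1)+\theta/2=x_o$. Hence $e=0$ and
\[
E_1=\frac\theta2\cdot\frac{m^3}8,\qquad
E_o=\frac\theta2\Big(\frac{m^3}8+1+|\Nb_o|\Big).
\]
As $d$ grows, $E_o$ is unbounded although the subgraph of good agents does not change. So no valid tolerance can ignore adversarial neighbours.

\emph{A run with no limit.} Let $\Gamma$ consist of two adjacent trusted agents, with all initial states and signals zero. Let $r_2=0$, and let $\Delta r_1$ alternate between $0$ and $\theta$. Then $x_1(t+1)-\bar r(t)=\Delta r_1(t)/2$ alternates between $0$ and $\theta/2$.

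\section{Conclusion}

Under Assumptions~\ref{as:cds} and~\ref{as:inc}, the tracking guarantee for ResDAC follows from conservation of the trusted average and one inequality applied along a path. The adversaries enter only through two facts: an accepted value lies between good states, and an ordinary agent accepts at most $1+d_{\max}$ values. We have not closed the factor of two between Theorem~\ref{thm:poly} and the example.

\section*{APPENDIX}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
By \eqref{eq:cons}, it suffices to bound $\limsup_t|z_i(t)|$.

\emph{Trusted agents.} If $m=1$, the trusted deviation is zero, so let $m\ge2$. For $S\subseteq\VT$, write $z_S=\sum_{i\in S}z_i$ and $u_S=\sum_{i\in S}u_i$. Put $\phi(k)=k(m-k)/m$ and
\[
g(t)=\max_{\emptyset\ne S\subsetneq\VT}\frac{z_S(t)}{\phi(|S|)} .
\]
Since $z_{\VT\setminus S}=-z_S$, we have $g\ge0$ and $|z_S|\le g\,\phi(|S|)$ for every $S\subseteq\VT$. In particular, $|z_i|\le g$ for $i\in\VT$.

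Fix $S$ of size $k$ with $0<k<m$. The numbers $n_j=m\sum_{i\in S}v_{ij}$, $j\in\VT$, are integers in $[0,m]$ with sum $mk$. So the sets $S_\ell=\{j:n_j\ge\ell\}$, $1\le\ell\le m$, have sizes $k_1\ge\dots\ge k_m$ with mean $k$. By \eqref{eq:trusted} and \eqref{eq:centred},
\begin{equation}\label{eq:sets}
z_S(t+1)=\frac1m\sum_{\ell=1}^m z_{S_\ell}(t)+u_S(t),
\end{equation}
and by Assumption~\ref{as:inc},
\[
u_S=\frac1m\sum_{i\in S}\ \sum_{j\in\VT\setminus S}(\Delta r_i-\Delta r_j)\le\theta\,\phi(k).
\]
By connectivity, some trusted $j\notin S$ has a neighbour in $S$. For this agent $0<n_j=|\T_j\cap S|<m$. Thus $k_1>k_m$, and so $k_1>k>k_m$. Using $\phi(k)\le m/4$, we get
\begin{align*}
\frac1m\sum_{\ell=1}^m\phi(k_\ell)
&=\phi(k)-\frac1{m^2}\sum_{\ell=1}^m(k_\ell-k)^2\\
&\le\phi(k)-\frac2{m^2}\le\Big(1-\frac8{m^3}\Big)\phi(k).
\end{align*}
Dividing \eqref{eq:sets} by $\phi(k)$ and maximizing over $S$ now gives
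\[
g(t+1)\le(1-8/m^3)\,g(t)+\theta .
\]
Hence $\limsup_t g(t)\le\theta m^3/8$.

\emph{Ordinary agents.} Fix $i\in\VO$ and $b>\theta m^3/8$. For all large $t$, every trusted deviation has absolute value at most $b$. Put $a=1/(1+|\Nb_i|)$ and $h(t)=\max\{|z_i(t)|-b,0\}$. For such $t$, the bracket in \eqref{eq:centred} is an average of at most $1/a$ numbers, each of absolute value at most $b+h(t)$. One of them comes from a trusted neighbour and has absolute value at most $b$. Therefore
\[
h(t+1)\le(1-a)h(t)+\theta ,
\]
and $\limsup_t|z_i(t)|\le b+\theta/a$. Letting $b$ decrease to $\theta m^3/8$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Spanos} D. P. Spanos, R. Olfati-Saber and R. M. Murray, ``Dynamic consensus for mobile networks,'' in \emph{Proc. IFAC World Congress}, 2005.

\bibitem{Kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch and S. Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' \emph{IEEE Control Systems Magazine}, vol.~39, no.~3, pp.~40--72, 2019.

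\bibitem{Zhu} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol.~46, no.~2, pp.~322--329, 2010.

\bibitem{LeBlanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Selected Areas in Communications}, vol.~31, no.~4, pp.~766--781, 2013.

\bibitem{Vaidya} N. Vaidya, L. Tseng and G. Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' arXiv:1201.4183, 2012.

\bibitem{Abbas} W. Abbas, Y. Vorobeychik and X. Koutsoukos, ``Resilient consensus protocol in the presence of trusted nodes,'' in \emph{Proc. 7th Int. Symp. Resilient Control Systems}, 2014.

\bibitem{Zhao} C. Zhao, J. He and Q.-G. Wang, ``Resilient distributed optimization algorithm against adversarial attacks,'' \emph{IEEE Trans. Automatic Control}, vol.~65, no.~10, pp.~4308--4315, 2020.

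\bibitem{Iqbal} M. Iqbal, Z. Qu and A. Gusrialdi, ``Resilient dynamic average-consensus of multiagent systems,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~3487--3492, 2022.

\bibitem{BK} S. Bhattacharyya and R. K. Kalaimani, ``Resilient dynamic average consensus based on trusted agents,'' arXiv:2303.08171, 2023.

\bibitem{LS} L. Lov\'asz and M. Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{Proc. 31st IEEE Symp. Foundations of Computer Science}, 1990, pp.~346--354.

\bibitem{MP} B. Morris and Y. Peres, ``Evolving sets, mixing and heat kernel bounds,'' \emph{Probability Theory and Related Fields}, vol.~133, pp.~245--266, 2005.

\bibitem{Mont} R. Montenegro, ``The simple random walk and max-degree walk on a directed graph,'' arXiv:math/0609303, 2006.

\end{thebibliography}

\end{document}
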